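\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title[Dual Optima and Supports in the Delsarte Linear Program]{Dual Optima of the Delsarte Linear Program at Even Distance and the Support of Optimal Quasicodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li asked for which lengths $n$ and distances $d$ the binary Delsarte linear program and its dual have unique optima.
We answer the question for the dual at every even distance: the optimum is unique only when $n=d=2$.
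More precisely, let $\kappa=1+\max(n-2d,0)^2/n$.
For even $d$ and $n\geq3$, the dual optima form a polytope of dimension $\Omega(\kappa)$.
This dimension is $\Theta(\kappa)$ if $n$ is odd, and it is $n/2+o(n)$ if $d=o(n)$.
We also show that every primal optimum at even distance is supported on even distances.
Finally, for all $(n,d)$, every optimal quasicode has $\Omega(\kappa)$ distances, and this order is exact when $n-d$ is odd.
Thus optima of bounded support, such as those Li found for $d>n/2$, can exist only when $d\geq n/2-O(\sqrt n)$.
\end{abstract}

\maketitle

\section{Introduction}

A binary code of length $n$ is a subset of $\{0,1\}^n$, and its ability to withstand errors is measured by the least Hamming distance between two of its words.
Delsarte \cite{Del} bounded the size of a code of minimal distance at least $d$ by the value of a linear program.
This paper concerns the points at which that program and its dual attain their value.

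The \emph{Krawtchouk polynomials} $K_j$ are defined by
\begin{equation}\label{eq:gf}
\sum_{j\geq0}K_j(i)w^j=(1-w)^i(1+w)^{n-i},
\end{equation}
and we put $Q_j=K_j/\binom nj$.
For $1\leq d\leq n$, an $(n,d)$ \emph{quasicode} is a nonnegative vector $A=(A_0,\dots,A_n)$ with $A_0=1$ and $A_1=\dots=A_{d-1}=0$ whose \emph{Krawtchouk decomposition}
\[ b_j=\sum_{i=0}^nA_iQ_j(i),\qquad 0\leq j\leq n, \]
is nonnegative.
Its \emph{size} is $|A|=b_0=\sum_iA_i$, and its \emph{distances} are the elements of its \emph{support} $S=\{i>0:A_i>0\}$.
It is \emph{even} if all its distances are even.
The distance distribution of a code is a quasicode of the same size.
The \emph{Delsarte linear program} maximizes $|A|$, and we write $L=L(n,d)$ for its value.
After rescaling the variables, its dual is
\begin{align*}
\min\quad&1+\sum_{j=1}^ny_j\\
\text{such that}\quad&f_y(i):=1+\sum_{j=1}^ny_jQ_j(i)\leq0\quad\text{for }i=d,\dots,n,\\
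&y_j\geq0\quad\text{for }j=1,\dots,n.
\end{align*}
Let $\cD(n,d)$ be the polytope of dual optima.

Much is known about the value $L$.
Upper bounds were given by McEliece, Rodemich, Rumsey, and Welch \cite{MRRW} and by Levenshtein \cite{Lev}, and lower bounds by Samorodnitsky \cite{Sam} and by Navon and Samorodnitsky \cite{NS}.
Salmon \cite{Sal} recently determined the exponential rate of $L$ at each fixed relative distance.
Such asymptotic estimates do not describe the set of exact optima, whose study was taken up by Li \cite{Li}.
He proved that the primal optimum is unique when $d\leq2$ or $d>n/2$, and that in the latter range it has at most two distances.
By extending and puncturing quasicodes he showed that, for even $d$, we have $L(n-1,d-1)=L(n,d)$ and some optimum is even.
He decided whether the dual optimum is unique for $d\in\{1,2,n-1,n\}$, and asked for which $(n,d)$ each program has a unique optimum \cite[\S3.5]{Li}.

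We determine how far several of these results extend.
The relevant parameter is
\[ \kappa=\kappa(n,d)=1+\frac{\max(n-2d,0)^2}{n}, \]
which is bounded when $d\geq n/2-O(\sqrt n)$ and has order $n$ when $d/n$ stays below a constant less than $1/2$.

Our first main result is that for even $d$ and $n\geq3$ the dual optimum is never unique, and in fact
\[ \dim\cD(n,d)\geq c\kappa \]
for an absolute constant $c>0$.
A matching upper bound holds when $n$ is odd, and an example shows that this parity assumption cannot be dropped.
For even $d=o(n)$ the dimension is $n/2+o(n)$.
The primal program behaves in the opposite way with respect to parity: for even $d$, all of its optima are even.
We do not settle the dual question for odd $d$.

Our second main result limits the form that an optimum can take.
For all $(n,d)$, every quasicode of size at least $L^{1-c}$ has at least $c\kappa$ distances.
When $n-d$ is odd, every optimum has $\Theta(\kappa)$ distances.
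For actual codes, having few distances forces small size by a rank argument, but that argument does not apply to quasicodes.
We use instead a theorem of Cohn and Kumar \cite{CK} on orthogonal polynomials.

Section~\ref{sec:prelim} collects the facts we need about Krawtchouk polynomials.
In Section~\ref{sec:even} we prove evenness of the primal optima and non-uniqueness of the dual optimum at even distance.
In Section~\ref{sec:dim} we estimate $\dim\cD(n,d)$, and in Section~\ref{sec:support} we count the distances of an optimal quasicode.

\section{Preliminaries on Krawtchouk polynomials}\label{sec:prelim}

Throughout, $x=n-2i$.
We write $\E$ for expectation when $i$ has the distribution $2^{-n}\binom ni$, and set $\|f\|^2=\E f^2$.
Put $p_j=K_j/\binom nj^{1/2}$ and $a_j=\sqrt{j(n-j+1)}$.

\begin{lemma}[see {\cite[Chs.~5 and 17]{MS}}]\label{lem:basic}
For integers $0\leq i,j\leq n$, the following hold.
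\begin{enumerate}
\item $Q_j(i)=Q_i(j)$ and $|Q_j(i)|\leq1$.
\item $Q_{n-j}(i)=(-1)^iQ_j(i)$ and $Q_j(n-i)=(-1)^jQ_j(i)$.
\item The $p_j$ are orthonormal. In particular, $Q_j(i)^2\leq2^n/\bigl(\binom ni\binom nj\bigr)$.
\item $xQ_j=(n-j)Q_{j+1}+jQ_{j-1}$, or equivalently $xp_j=a_{j+1}p_{j+1}+a_jp_{j-1}$.
\item On $\{0,\dots,n\}$, a product of Krawtchouk polynomials is a nonnegative combination of Krawtchouk polynomials.
\end{enumerate}
\end{lemma}

Parts (1) and (4) give
\begin{equation}\label{eq:diff}
iQ_j(i-1)+(n-i)Q_j(i+1)=(n-2j)Q_j(i).
\end{equation}
By orthogonality, every quasicode satisfies
\begin{equation}\label{eq:inv}
\frac{2^nA_i}{\binom ni}=\sum_{j=0}^n\binom njb_jQ_j(i),\qquad\text{and in particular}\qquad\sum_{j=0}^n\binom njb_j=2^n.
\end{equation}
Let $T_j$ be the symmetric tridiagonal matrix indexed by $0,\dots,j-1$ with zero diagonal and off-diagonal entries $a_1,\dots,a_{j-1}$.
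By (4), its eigenvalues are the numbers $n-2r$, where $r$ runs over the zeros of $K_j$.
For $j\leq n$ these zeros are simple and lie in $(0,n)$.

\begin{lemma}[Cohn and Kumar {\cite[Theorem~3.1]{CK}}]\label{lem:CK}
Let $1\leq j\leq n$, and let $r_1<\dots<r_j$ be the zeros of $K_j$.
For $0\leq l\leq j$, the polynomial $\prod_{t>l}(r_t-i)$ is a nonnegative combination of $K_0(i),\dots,K_{j-l}(i)$.
\end{lemma}

The theorem in \cite{CK} concerns general orthogonal polynomials, and we apply it in the variable $x$.
It covers our finite family by Favard's theorem, since the recurrence can be continued beyond degree $n$ with positive coefficients.

Let $H$ be the binary entropy function.
We use the standard estimates $2^{nH(j/n)}/(n+1)\leq\binom nj\leq2^{nH(j/n)}$, in which $n+1$ may be replaced by $\sqrt{8j}$ for $j\geq1$ \cite[Ch.~10, \S11]{MS}, together with
\begin{equation}\label{eq:tails}
2^{-n}\binom ni\geq\frac{e^{-x^2/n}}{n+1},\qquad\Pr(|x|>R)\leq2e^{-R^2/(2n)}\quad(R\geq0).
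\end{equation}
Finally, the Gilbert--Varshamov bound gives $L\geq2^{n(1-H(d/n))}$ for $d\leq n/2$.

\section{Optima at even distance}\label{sec:even}

\subsection{Evenness of primal optima}

Puncturing and then extending a quasicode moves each odd distance to its two even neighbors.
We observe that the moved mass can be enlarged without losing feasibility.

\begin{theorem}\label{thm:even}
If $d$ is even and $n\geq3$, then every $(n,d)$ quasicode satisfies
\[ |A|+\frac2{n-2}\sum_{i\text{ odd}}A_i\leq L(n,d). \]
In particular, every optimum is even.
\end{theorem}
\begin{proof}
Form $A'$ from $A$ by deleting each entry $A_i$ with $i$ odd, adding $\frac i{n-2}A_i$ at position $i-1$, and adding $\frac{n-i}{n-2}A_i$ at position $i+1$.
Odd distances of $A$ are at least $d+1$, so the entries below position $d$ do not change.
The even and odd positions of $A$ contribute $(b_j+b_{n-j})/2$ and $(b_j-b_{n-j})/2$ to $b_j$.
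Hence \eqref{eq:diff} gives
\[ b_j'=\frac{b_j+b_{n-j}}2+\frac{n-2j}{n-2}\cdot\frac{b_j-b_{n-j}}2=\frac{(n-1-j)b_j+(j-1)b_{n-j}}{n-2}. \]
This is nonnegative for $1\leq j\leq n-1$, and $b'_n=b'_0>0$ because $A'$ is even.
So $A'$ is an $(n,d)$ quasicode, and its size is the left side of the claimed inequality.
\end{proof}

\begin{example}
The constant $2/(n-2)$ is best possible for $d=2$ and odd $n\geq3$.
Take
\[ A_i=\binom ni\frac{(n-2)K_0(i)+K_{n-1}(i)}{2n-2}, \]
which equals $\binom ni\frac{n-1-i}{n-1}$ for even $i$ and $\binom ni\frac{i-1}{n-1}$ for odd $i$.
This is a quasicode of size $2^{n-1}\frac{n-2}{n-1}$, and half of its mass is odd because $b_n=0$.
As $L(n,2)=2^{n-1}$, equality holds in Theorem~\ref{thm:even}.
\end{example}

It follows that Li's identity $L(n-1,d-1)=L(n,d)$ has no nontrivial instance with $d$ odd.

\begin{corollary}
If $d$ is odd and $3\leq d<n$, then $L(n-1,d-1)>L(n,d)$.
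\end{corollary}
\begin{proof}
Applying Theorem~\ref{thm:even} to two words at distance $d$ gives $L(n-1,d-1)>2$, so assume $L(n,d)>2$.
An $(n+1,d+1)$ optimum $A$ is even and has size $L(n,d)$, and $A_{n+1}\leq1$ by \eqref{eq:inv}.
Thus it has an even distance $i\leq n$.
Puncturing at length $m$ moves the fraction $i/m$ of $A_i$ to position $i-1$ and leaves the rest in place \cite[\S5]{Li}.
Puncturing twice therefore gives an $(n-1,d-1)$ quasicode of size $L(n,d)$ with the odd distance $i-1$.
By Theorem~\ref{thm:even} it is not optimal.
\end{proof}

\subsection{Non-uniqueness of dual optima}

Until the end of Section~\ref{sec:dim}, assume that $d$ is even and $n\geq3$.
Let $\cF$ be the polytope of nonnegative vectors $z=(z_j)_{1\leq j\leq n/2}$ for which the polynomial $g_z=1+\sum_jz_jQ_j$ satisfies
\[ g_z(0)=L,\qquad g_z(i)\leq0\quad\text{for all even $i$ with }d\leq i\leq n. \]
Let $Z$ be the set of $j$ such that $z_j>0$ for some $z\in\cF$.
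If $A$ is an optimum and $z\in\cF$, then $A$ is even, so
\[ L+\sum_jz_jb_j=\sum_iA_ig_z(i)\leq g_z(0)=L. \]
Consequently,
\begin{equation}\label{eq:slack}
b_j=0\text{ for all }j\in Z,\qquad g_z(i)=0\text{ for all }i\in S.
\end{equation}

\begin{theorem}\label{thm:formula}
If $d$ is even and $n\geq3$, then
\[ \dim\cD(n,d)=\dim\cF+|Z\setminus\{n/2\}|\geq1. \]
Hence, for even $d$, the dual has a unique optimum if and only if $n=d=2$.
\end{theorem}
\begin{proof}
Every $y\in\cD(n,d)$ has $y_n=0$ by complementary slackness, since an even optimum has $b_n>0$.
Define $\pi(y)_j=y_j+y_{n-j}$ for $1\leq j<n/2$, and $\pi(y)_{n/2}=y_{n/2}$ if $n$ is even.
When $y_n=0$, the polynomials $g_{\pi(y)}$ and $f_y$ agree at the even integers in $[0,n]$, so $\pi$ maps $\cD(n,d)$ into $\cF$.
Thus $\cD(n,d)$ lies in the affine space $V$ of vectors that are supported on $Z\cup(n-Z)$ and that $\pi$ sends into the affine hull of $\cF$.
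We have $\dim V=\dim\cF+|Z\setminus\{n/2\}|$.

Choose $z$ in the relative interior of $\cF$, so that $z_j>0$ for all $j\in Z$.
Define $y\in V$ by
\[ y_j=\frac{z_j}2\Bigl(1+\frac{n-2j}{n-1}\Bigr),\qquad y_{n-j}=\frac{z_j}2\Bigl(1-\frac{n-2j}{n-1}\Bigr)\qquad(1\leq j<n/2), \]
with $y_{n/2}=z_{n/2}$ if $n$ is even.
Then $\pi(y)=z$, and $y$ is positive on $Z\cup(n-Z)$.
For odd $i$ with $d<i\leq n$, equation \eqref{eq:diff} gives
\begin{align*}
f_y(i)&=1+\frac1{n-1}\sum_jz_j(n-2j)Q_j(i)\\
&=1+\frac{ig_z(i-1)+(n-i)g_z(i+1)-n}{n-1}\leq-\frac1{n-1}.
\end{align*}
Every point of $V$ close to $y$ is therefore nonnegative, satisfies the odd constraints, and projects into $\cF$.
Such a point is a dual optimum, which proves the dimension formula.

It remains to show $Z\not\subseteq\{n/2\}$.
If $d=n$, then $L=2$, and the polynomial $1+Q_1$ shows that $1\in Z$.
Suppose $d<n$ and $Z\subseteq\{n/2\}$.
As $g_z(d)\leq0$, the set $Z$ is nonempty, so $n$ is even and $d+2\leq n$.
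Then $Q_{n/2}(d)$ and $Q_{n/2}(d+2)$ are both negative, contradicting \eqref{eq:diff} at $i=d+1$.
Finally, for $n=d=2$ the only constraint besides nonnegativity is $1-y_1+y_2\leq0$, and $(1,0)$ is the only optimum.
\end{proof}

\section{The dimension of the set of dual optima}\label{sec:dim}

\begin{theorem}\label{thm:dim}
There are absolute constants $c,C>0$ such that, for all even $d$ and all $n\geq\max(d,3)$,
\[ \dim\cD(n,d)\geq c\kappa. \]
If in addition $n$ is odd, then $\dim\cD(n,d)\leq C\kappa$.
\end{theorem}

We begin with the upper bound, because the proof of the lower bound uses its main ingredient.

\subsection{The upper bound}

We need a crude but uniform bound on $L$, which follows from the construction in \cite{MRRW}.

\begin{lemma}\label{lem:size}
If $\kappa\leq n/10$ and $N=(n/\kappa)^\kappa$, then $N\geq n$ and $L\leq N^6$.
\end{lemma}
\begin{proof}
The first claim holds because $(n/u)^u$ increases for $1\leq u\leq n/e$.
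Put $R=\max(n-2d,0)$ and $t=\lceil4\kappa\rceil+1$, so that $t-1\leq5\kappa\leq n/2$.
The largest eigenvalue $\xi$ of $T_t$ satisfies $\xi\geq a_{t-1}\geq\sqrt{2\kappa n}\geq R+1$.
Let $v$ be its positive unit eigenvector, and let $\Lambda=\sum_{j<t}v_jp_j$.
Then
\[ f=(x-R)\Lambda^2=a_tv_{t-1}p_t\Lambda+(\xi-R)\Lambda^2 \]
has nonnegative Krawtchouk coefficients, is nonpositive for $i\geq d$, and has $\E f=\xi-R\geq1$.
By weak duality and Cauchy--Schwarz,
\[ L\leq f(0)\leq n\sum_{j\leq5\kappa}\binom nj\leq n\Bigl(\frac{en}{5\kappa}\Bigr)^{5\kappa}\leq N^6.\qedhere \]
\end{proof}

The next lemma controls distances far from $n/2$.
Its proof uses a monotone energy in the manner of Sonin.

\begin{lemma}\label{lem:decay}
Let $t\geq10$ and $1\leq r<n/2$ be integers with $(n-2r)^2\geq40tn$.
Then $Q_t(r)>0$, and $|Q_j(r)|\leq(1-2/n)Q_t(r)$ for $t<j\leq n/2$.
\end{lemma}
\begin{proof}
Put $\zeta=1-2r/n$, $\sigma=\sqrt{1-\zeta^2}$, $l=\lfloor\zeta^2n/4\rfloor$, and $u_j=Q_j(r)$.
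The hypotheses give $n\geq400$, $\zeta\leq1-2/n$, and $l-t\geq\zeta^2n/5\geq80$.
The recurrence reads
\begin{equation}\label{eq:u}
(n-j)(u_{j+1}-\zeta u_j)=j(\zeta u_j-u_{j-1}).
\end{equation}
We claim that $\zeta/(1+\sigma)\leq u_{j+1}/u_j\leq\zeta$ for $0\leq j\leq l$.
This is clear for $j=0$.
For $1\leq j\leq l$ we have $j\leq n(1-\sigma)/2$, so by induction
\[ 0\leq\zeta-\frac{u_{j+1}}{u_j}=\frac j{n-j}\Bigl(\frac{u_{j-1}}{u_j}-\zeta\Bigr)\leq\frac{1-\sigma}{1+\sigma}\cdot\frac{\sigma(1+\sigma)}\zeta=\frac{\zeta\sigma}{1+\sigma}. \]
This proves the claim, and with it the lemma for $j\leq l$.

Let $G_j=u_j^2-2\zeta u_ju_{j+1}+u_{j+1}^2$.
Then
\[ G_j=\sigma^2u_j^2+(u_{j+1}-\zeta u_j)^2,\qquad G_{j-1}=\sigma^2u_j^2+(u_{j-1}-\zeta u_j)^2, \]
so \eqref{eq:u} gives $G_j\leq G_{j-1}$ for $j\leq n/2$.
The claim gives $G_l\leq2\sigma^2u_l^2$.
Hence $|u_j|\leq\sqrt2\,u_l\leq\sqrt2\,\zeta^{l-t}u_t$ for $l\leq j\leq n/2$.
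If $\zeta\leq0.99$, then $\zeta^{l-t}\leq0.99^{80}<0.68$.
Otherwise $\zeta^{l-t}\leq e^{-2\zeta^2/5}<0.68$.
Since $0.68\sqrt2<1-2/n$, the lemma follows.
\end{proof}

\begin{proposition}\label{prop:degree}
Let $C_0=(42e^{40})^2$.
If $j\in Z$, and either $j$ is even or $n$ is odd, then $j\leq C_0\kappa$.
\end{proposition}
\begin{proof}
Suppose $C_0\kappa<j\leq n/2$, and let $A$ be an optimum.
By \eqref{eq:slack} it suffices to show $b_j>0$.
Choose an odd integer $t$ with $40\kappa\leq t\leq42\kappa$, and call a distance \emph{central} if $x^2<40tn$.
For central $i$ and $t\leq l\leq n/2$, Lemma~\ref{lem:basic}(3) and \eqref{eq:tails} give
\[ Q_l(i)^2\leq(n+1)\Bigl(\frac{e^{40}t}n\Bigr)^t\leq(n+1)\Bigl(\frac\kappa n\Bigr)^{t/2}\leq N^{-18}. \]
By Lemma~\ref{lem:size}, the central distances contribute at most $\eta=N^{-3}<1/n$ in absolute value to each of $b_t$ and $b_j$.

Every distance has $x\leq n-2d\leq\sqrt{\kappa n}$.
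The remaining distances thus have the form $n-r$ with $0\leq r<n/2$ and $(n-2r)^2\geq40tn$.
As $t$ is odd, the inequality $b_t\geq0$ implies
\[ \sum_{r\geq1}A_{n-r}Q_t(r)\leq1+\eta, \]
where the sum runs over these distances.
The term $r=0$ contributes $(-1)^jA_n$ to $b_j$.
This is nonnegative, because $A_n=0$ for odd $n$ by Theorem~\ref{thm:even}.
Lemma~\ref{lem:decay} now gives
\[ b_j\geq1-\eta-(1-2/n)(1+\eta)\geq2/n-2\eta>0.\qedhere \]
\end{proof}

Since $\dim\cF\leq|Z|$, Theorem~\ref{thm:formula} gives $\dim\cD(n,d)\leq2C_0\kappa$ for odd $n$.
This is the upper bound in Theorem~\ref{thm:dim}.

\begin{example}\label{ex:half}
The upper bound can fail for even $n$.
Let $n=2d$, so that $\kappa=1$.
The recurrence and symmetry give $|Q_j(d)|\leq1/(n-1)$ for $0<j<n$, with $Q_j(d)=0$ for odd $j$.
Hence $A_0=A_n=1$, $A_d=2n-2$ defines a quasicode of size $2n$.
The dual point whose nonzero entries are $y_1=n$ and $y_2=n-1$ has the same value, and $f_y=x(x+n)/n$ is negative for $d<i<n$.
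Transferring a little of $y_1$ to the other odd indices changes none of $f_y(0)$, $f_y(d)$, and $f_y(n)$.
Thus $\dim\cD(2d,d)\geq d-1$.
\end{example}

\subsection{The lower bound}

We first bound the coefficients of a sparse combination of Krawtchouk polynomials by its mean absolute value.

\begin{lemma}\label{lem:muntz}
If $f=\sum_{l=0}^nf_lp_l$ has at most $m+1$ nonzero coefficients, then for $1\leq j\leq n/2$,
\[ |f_j|\leq3j\binom{2j+1+m}m^2\,\E|f|. \]
\end{lemma}
\begin{proof}
Assume $f_j\neq0$, and let $I$ be the set of other indices with nonzero coefficient.
By the M\"untz--Sz\'asz formula \cite[\S4.2]{BE}, the distance in $L^2[0,1]$ from $u^j$ to the span of $\{u^l:l\in I\}$ is
\[ \frac1{\sqrt{2j+1}}\prod_{l\in I}\frac{|j-l|}{j+l+1}\geq\frac1{\sqrt{2j+1}}\binom{2j+1+m}m^{-2}. \]
The inequality holds because $j+l+1\leq2j+1+|j-l|$ and each value of $|j-l|$ occurs at most twice.
By \eqref{eq:gf},
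\[ \sum_lf_l\binom nl^{1/2}w^l=\E\bigl[f(i)(1-w)^i(1+w)^{n-i}\bigr]. \]
For $w=\sqrt{-1}\,\rho u$ with $\rho>0$ and $0\leq u\leq1$, the right side has modulus at most $(1+\rho^2)^{n/2}\E|f|$.
Therefore
\[ |f_j|\binom nj^{1/2}\rho^j\leq\sqrt{2j+1}\binom{2j+1+m}m^2(1+\rho^2)^{n/2}\,\E|f|. \]
Take $\rho^2=j/(n-j)$.
Then $\rho^{-2j}(1+\rho^2)^n=2^{nH(j/n)}\leq\sqrt{8j}\binom nj$, and $\sqrt{2j+1}\,(8j)^{1/4}\leq3j$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:dim}]
Theorem~\ref{thm:formula} gives $\dim\cD(n,d)\geq\max(1,|Z|-1)$.
It therefore suffices to rule out a sequence of parameters with $\kappa\to\infty$ and $|Z|=o(\kappa)$.

Take $y\in\cD(n,d)$ and put
\begin{equation}\label{eq:sym}
f(i)=\frac{f_y(i)+f_y(n-i)}2=1+\sum_{j>0\text{ even}}y_jQ_j(i).
\end{equation}
This has at most $m=2|Z|$ nonconstant terms.
If $Q_j$ is one of them, then $\min(j,n-j)$ lies in $Z$, and it is even when $n$ is even.
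By Proposition~\ref{prop:degree} it is at most $D=\lceil C_0\kappa\rceil$.
Apply Lemma~\ref{lem:muntz} to $f$ and to $(-1)^if$, whose coefficients are those of $f$ in reverse order.
We obtain
\[ \|f\|\leq3D\sqrt{m+1}\binom{2D+1+m}m^2\,\E|f|=e^{o(\kappa)}\,\E|f|. \]
On the other hand, $\E f=1$, so more than half of $\E|f|$ comes from points where $f>0$; this observation is also used in \cite[Lemma~3.2]{Sal}.
All such points satisfy $|x|>n-2d$.
By Cauchy--Schwarz and \eqref{eq:tails},
\[ \E|f|\leq2\sqrt2\,e^{-(\kappa-1)/4}\|f\|. \]
The two estimates are incompatible for large $\kappa$.
\end{proof}

\subsection{The case $d=o(n)$}

In this range we can find the leading constant.
We use the following count of zeros, in which $n\to\infty$.

\begin{lemma}\label{lem:jensen}
Let $h=\sum_{j=0}^nu_jQ_j$ and $U=\sum_j|u_j|>0$, and let $\Pi$ be the set of even integers or the set of odd integers in $[0,n]$.
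If $\E[|h|\mathbf 1_\Pi]\geq e^{-o(n)}U$, then $h$ vanishes at only $o(n)$ points of $\Pi$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}(2) we may assume $u_j=0$ for $j>n/2$, without changing $h$ on $\Pi$ or increasing $U$.
As $|h|\leq U$ on $\Pi$, the hypothesis and \eqref{eq:tails} give a point of $[n/4,3n/4]$ at which $|h|\geq e^{-o(n)}U$.

Fix $0<\varepsilon<1/8$, and let $v$ lie in the complex rectangle $\varepsilon n\leq\operatorname{Re}v\leq(1-\varepsilon)n$, $|\operatorname{Im}v|\leq\varepsilon n/4$.
For $|w|=\rho<1$ we have $|\arg\frac{1-w}{1+w}|\leq2\rho$ and $1+\rho^2\leq e^{-\rho/2}(1+\rho)^2$, so
\[ |(1-w)^v(1+w)^{n-v}|\leq(1+\rho^2)^{\varepsilon n}(1+\rho)^{n-2\varepsilon n}e^{\rho\varepsilon n/2}\leq(1+\rho)^n. \]
Cauchy's estimate with $\rho\to j/(n-j)$ gives $|Q_j(v)|\leq n+1$ for $j\leq n/2$.
Hence $|h|\leq(n+1)U$ on the rectangle.
Rescale the rectangle by $1/n$ and map it conformally onto a disk.
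Jensen's formula then shows that $h$ has $o(n)$ zeros in $[2\varepsilon n,(1-2\varepsilon)n]$.
Now let $\varepsilon\to0$.
\end{proof}

\begin{theorem}\label{thm:small}
If $d$ is even and $d=o(n)$, then every optimum has $n/2-o(n)$ distances, and $\dim\cD(n,d)=n/2+o(n)$.
\end{theorem}
\begin{proof}
For an optimum $A$, take $h(i)=2^nA_i/\binom ni$ and let $\Pi$ be the even integers.
By \eqref{eq:inv} we have $U=2^n$, while $\E[h\mathbf 1_\Pi]=L=2^{n-o(n)}$.
Lemma~\ref{lem:jensen} gives $|S|=n/2-o(n)$.
The polynomials $g_z$ have degree at most $n/2$ and vanish on $S$, so $\dim\cF=o(n)$.

Next let $f=\sum_{j\geq0}c_jQ_j$ be either $f_y$ for some $y\in\cD(n,d)$, or its symmetrization \eqref{eq:sym}.
Orthogonality gives
\[ h(j):=\frac{2^nc_j}{\binom nj}=\sum_i\binom nif(i)Q_i(j). \]
We have $\E f>0$ and $f\leq f(0)$, and $f(i)\leq0$ for $d\leq i\leq n-d$.
Thus $U\leq4f(0)\sum_{i<d}\binom ni=e^{o(n)}f(0)$.
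Moreover $\E[h\mathbf 1_\Pi]=\sum_{j\in\Pi}c_j$.
For the symmetrization and even $\Pi$, this sum is $f(0)$.
For $f_y$ and odd $\Pi$, it is $(f(0)-f(n))/2\geq f(0)/2$.
By Lemma~\ref{lem:jensen}, only $o(n)$ of the $y_j$ vanish.
Hence $|Z|=n/2-o(n)$, and Theorem~\ref{thm:formula} completes the proof.
\end{proof}

\section{The support of optimal quasicodes}\label{sec:support}

We now allow $d$ to have either parity.

\begin{theorem}\label{thm:support}
There are absolute constants $c,C>0$ with the following properties for all $1\leq d\leq n$.
\begin{enumerate}
\item Every $(n,d)$ quasicode of size at least $L(n,d)^{1-c}$, and in particular every optimum, has at least $c\kappa$ distances.
\item If $n-d$ is odd, every optimum has at most $C\kappa$ distances.
\end{enumerate}
\end{theorem}

The proof needs three lemmas.
The first shows that a quasicode with few distances has small coefficients $b_j$ in a suitable range.
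The second recovers the size of the quasicode from a short run of these coefficients.
The third supplies a larger quasicode for comparison.

\begin{lemma}\label{lem:few}
Let $A$ be an $(n,d)$ quasicode with distances $i_1,\dots,i_s$, and let $1\leq s\leq j\leq n$.
If the zeros $r_1<\dots<r_j$ of $K_j$ satisfy $r_s\leq d$, then
\[ b_j\leq\prod_{t=1}^s\frac{i_t}{r_t}. \]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:CK}, the polynomials $P_l(i)=K_j(i)/\prod_{t\leq l}(r_t-i)$ have nonnegative Krawtchouk coefficients.
For $1\leq l,t\leq s$,
\[ (i_t-i)P_l(i)=P_{l-1}(i)+(i_t-r_l)P_l(i), \]
and $i_t\geq d\geq r_l$.
Applying this identity $s$ times shows that $f(i)=P_s(i)\prod_t(i_t-i)$ equals $P_0=K_j$ plus a nonnegative combination of $P_1,\dots,P_s$.
As $f$ vanishes on the support of $A$,
\[ \binom njb_j\leq\sum_iA_if(i)=f(0)=\binom nj\prod_{t=1}^s\frac{i_t}{r_t}.\qedhere \]
\end{proof}

\begin{lemma}\label{lem:window}
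If a quasicode $A$ has $s\geq1$ distances and $J$ is an integer with $0\leq J\leq n/2$, then
\[ |A|\leq(s+1)\sqrt{3n}\Bigl(\frac{2en}s\Bigr)^s\sum_{|j-J|\leq s+1}\binom nj^{1/2}b_j. \]
\end{lemma}
\begin{proof}
Consider the Tur\'an-type expression
\[ \Delta_j=a_{j+1}^2(p_j^2+p_{j+1}^2)-a_{j+1}xp_jp_{j+1}. \]
The recurrence gives $\Delta_0=n$ and $\Delta_j-\Delta_{j-1}=(a_{j+1}^2-a_j^2)p_j^2=(n-2j)p_j^2$.
Hence $n\leq\Delta_J\leq3n^2\max(p_J^2,p_{J+1}^2)$ on $\{0,\dots,n\}$.

Fix $r\in S\cup\{0\}$, and choose $l\in\{J,J+1\}$ with $|p_l(r)|\geq(3n)^{-1/2}$.
Let $q$ be the polynomial of degree $s$ that equals $1$ at $r$ and vanishes on the rest of $S\cup\{0\}$.
The nodes are distinct integers, so if $u$ of them lie below $r$, then on $[0,n]$,
\[ |q|\leq\frac{n^s}{u!\,(s-u)!}\leq\Bigl(\frac{2en}s\Bigr)^s. \]
Expanding $qp_l$ in the basis $(p_j)$ gives
\[ A_rp_l(r)=\sum_iA_iq(i)p_l(i)=\sum_{|j-l|\leq s}\E[qp_lp_j]\binom nj^{1/2}b_j. \]
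By Cauchy--Schwarz, $|\E[qp_lp_j]|\leq(2en/s)^s$.
Summing the resulting bounds on $A_r$ proves the lemma.
\end{proof}

For $d<n/2$, put
\[ k=\frac n2-\sqrt{d(n-d)},\qquad R=n-2d=2\sqrt{k(n-k)}, \]
so that $2k\leq\kappa-1\leq4k$.
Samorodnitsky \cite{Sam} proved that if $d/n\to\delta\in(0,1/2)$, then
\begin{equation}\label{eq:sam}
\log_2L\geq\frac n2\bigl(H(k/n)+1-H(\delta)-o(1)\bigr).
\end{equation}
For $\delta=1/2$ we need a version of the bound of Navon and Samorodnitsky \cite{NS} that remains valid when $k=o(n)$.
We include a proof by the quadrature method.

\begin{lemma}\label{lem:NS}
If $d<n/2$, $k\to\infty$, and $k=o(n)$, then $\log L\geq(1-o(1))k\log(n/k)$.
\end{lemma}
\begin{proof}
Fix $0<\varepsilon<1$ and put $l=\lfloor(1-\varepsilon)k\rfloor$.
Let $X$ be the set of even integers in $[d,n-d]$; eventually $|X|>2l+2$.
We claim that some probability vector $\mu$ on $X$ has the same first $2l+1$ moments as the binomial distribution.
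By Gale's description of the facets of a cyclic polytope \cite[Theorem~0.7]{Zie}, it suffices to check that
\[ \E[\lambda(i)P(i-1)P(i+1)]\geq0 \]
whenever $P$ is a real polynomial of degree $l$ and $\lambda(i)$ is $i-\min X$ or $\max X-i$.
In either case $2\lambda=R'\pm x$ with $R-2\leq R'\leq R$.

On polynomials of degree at most $l$, multiplication by $x$ has norm at most $2\sqrt{(l+1)n}$.
The linear map $W$ with $WK_j=K_{j-1}$ and $WK_0=0$ has norm $\sqrt{l/(n-l+1)}=o(1)$ on this space.
By \eqref{eq:gf}, the shifts $i\mapsto i\pm1$ act as $\bigl((1-W)(1+W)^{-1}\bigr)^{\pm1}$, so they are within $o(1)$ of the identity.
Therefore
\[ 2\E[\lambda(i)P(i-1)P(i+1)]\geq\bigl((1-o(1))R-(2+o(1))\sqrt{ln}\bigr)\|P\|^2. \]
This is eventually positive because $R\sim2\sqrt{kn}$, which proves the claim.

Put $M^2=2^{-n}\binom nd\binom n{2l+2}$, and let $A$ have the entries $A_0=1$ and $A_i=M\mu_i$ for $i\in X$, and no others.
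Then $b_j=1$ for $1\leq j\leq2l+1$.
For $2l+2\leq j\leq n/2$, Lemma~\ref{lem:basic}(3) gives $|Q_j|\leq1/M$ on $X$, so $b_j\geq0$.
Also $b_{n-j}=b_j$, so $A$ is a quasicode.
By \eqref{eq:tails}, $\log M\geq(1-\varepsilon-o(1))k\log(n/k)$.
Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
If (1) fails for every $c>0$, there is a sequence of quasicodes with $s=o(\kappa)$ distances and $\log|A|\geq(1-o(1))\log L$.
As $L\geq2$, we have $s\geq1$.
Thus $\kappa\to\infty$, and so $d<n/2$, $k\to\infty$, and $s=o(k)$.
Pass to a subsequence on which $d/n\to\delta$.

Suppose first that $\delta\leq1/10$.
Apply Lemma~\ref{lem:window} with $J=\lfloor n/2\rfloor$, using $\binom njb_j\leq2^n$ from \eqref{eq:inv}.
This gives $|A|\leq2^{n/2+o(n)}$.
The Gilbert--Varshamov bound gives $L\geq2^{0.53n}$ for large $n$, a contradiction.

Now suppose $\delta>1/10$, so that eventually $k\leq n/5$.
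Fix $0<\varepsilon<1/20$, and let $(1+2\varepsilon)k\leq j\leq(1+4\varepsilon)k$.
Then $j\leq n/4$.
For $(1+\varepsilon)k\leq l<j$ we have
\[ 4a_l^2\geq4l(n-l)\geq(1+\varepsilon/2)R^2. \]
Choose an integer $B$, depending only on $\varepsilon$, with $(1-1/B)\sqrt{1+\varepsilon/2}\geq1$.
The indicator vector of any $B$ consecutive indices in $[(1+\varepsilon)k,j-1]$ has Rayleigh quotient at least $R$ for $T_j$.
This interval contains at least $\varepsilon k/(B+1)-2$ disjoint, pairwise nonadjacent such blocks, and eventually this number exceeds $s$.
By the min-max principle, $T_j$ has at least $s$ eigenvalues that are at least $R$.
In other words, $r_s\leq d$.
All eigenvalues of $T_j$ are at most $2a_{j-1}\leq2\sqrt{j(n-j)}\leq\sqrt3\,n/2$, so $r_1\geq n/15$.
Lemma~\ref{lem:few} therefore gives $b_j\leq15^s$.

Apply Lemma~\ref{lem:window} with $J=\lfloor(1+3\varepsilon)k\rfloor$.
By concavity of $H$,
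\[ \log_2|A|\leq\tfrac12(1+4\varepsilon)nH(k/n)+O\bigl(s\log(n/s)+\log n\bigr). \]
The error term is $o(k\log(n/k))$, because $s=o(k)$, $k\to\infty$, and $k\leq n/5$.
As $\varepsilon$ was arbitrary,
\[ \log_2|A|\leq\bigl(\tfrac12+o(1)\bigr)nH(k/n). \]
If $\delta<1/2$, this contradicts \eqref{eq:sam}.
If $\delta=1/2$, then $nH(k/n)\sim k\log_2(n/k)$, and it contradicts Lemma~\ref{lem:NS}.
This proves (1).

For (2), first let $d$ be even and $n$ odd, and take $z\in\cF$.
The nonzero polynomial $g_z$ has degree at most $C_0\kappa$ by Proposition~\ref{prop:degree}, and it vanishes on the support of every optimum by \eqref{eq:slack}.
Hence $s\leq C_0\kappa$.
If $d$ is odd and $n$ is even, the extension of an optimum, which moves each odd distance $i$ to $i+1$, is an $(n+1,d+1)$ optimum \cite[\S5]{Li}.
It has at least $s/2$ distances, so $s\leq2C_0\kappa(n+1,d+1)\leq2C_0\kappa(n,d)$.
\end{proof}

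The optimum in Example~\ref{ex:half} has only two distances, so that example does not rule out removing the parity assumption from Theorem~\ref{thm:support}(2).

\begin{question}
Does every optimum have $O(\kappa)$ distances when $n-d$ is even?
\end{question}

\end{document}
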